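\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\title{A short proof of sequential imputation for the nested Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\numberwithin{equation}{section}

\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\la{\lambda}
\def\vrho{\varrho}
\def\bmmu{\bm{\mu}}
\def\bmnu{\bm{\nu}}
\def\bmu{\bm{u}}
\def\bmY{\bm{Y}}
\def\bmy{\bm{y}}
\def\bmZ{\bm{Z}}
\def\bmz{\bm{z}}
\def\bR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}

\begin{document}

\maketitle

\begin{abstract}
Donald and Swanson proved that the posterior of a nested Dirichlet process,
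given discrete observations of finitely many rows, is the limit of the weighted
simulations produced by sequential imputation. We prove their theorem, in its
full generality, in less than a page. Each step of the simulation is a step of
the P\'olya urn, multiplied by the likelihood of one row and then normalized,
and the weight cancels the normalizations. The proof uses only Ferguson's
posterior formula, the law of large numbers for empirical measures, and the
mapping theorem.

\bigskip

\noindent{\bf AMS subject classifications:} Primary 62G05; secondary 60G57,
65C05

\smallskip

\noindent{\bf Keywords and phrases:} nested Dirichlet process, P\'olya urn,
importance sampling, sequential imputation
\end{abstract}

\section{Introduction}\label{S:intro}

\subsection{Motivation and main objective}

Suppose that several hospitals each report a list of patient outcomes. Every
hospital has its own outcome distribution, but some may share the same one, so
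each list carries information about all the hospitals. The nested Dirichlet
process (NDP) of Rodr\'iguez, Dunson, and Gelfand \cite{RDG} is a prior for data
of this kind.

To describe it, let the outcomes lie in a complete and separable metric space
$S$. Fix $\ka, \ep > 0$ and a Borel probability measure $\vrho$ on $S$, and let
$G = \cD(\ep \vrho)$ be the law of the Dirichlet process with parameter $\ep
\vrho$. The model has three levels:
\begin{enumerate}
  \item[(i)] $\varpi \sim \cD(\ka G)$;
  \item[(ii)] given $\varpi$, the random measures $\mu_1, \mu_2, \ldots$ are
    independent with law $\varpi$;
  \item[(iii)] given $\mu = (\mu_1, \mu_2, \ldots)$, the outcomes $\xi_{ij}$ are
    independent, and $\xi_{ij}$ has law $\mu_i$.
\end{enumerate}
For each $m \le M$ we observe a discrete function $Y_m$ of $X_m = (\xi_{m1},
\ldots, \xi_{mN})$. The problem is to find the conditional law of $\bmmu_M =
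(\mu_1, \ldots, \mu_M)$ given $Y = (Y_1, \ldots, Y_M)$.

Donald and Swanson \cite{DS} solve it by sequential imputation. From the observed
value $y$ they simulate a vector $\bmu_M^*$, one row at a time, together with a
weight $V$. Their main result, \cite[Theorem 4.1]{DS}, says that the weighted
empirical measure of independent simulations converges to the posterior. Our
objective is a simpler proof of that result.

\subsection{The role of the P\'olya urn}

The original justification of sequential imputation, by Kong, Liu, and Wong
\cite{KLW}, is written in terms of joint densities. As pointed out in \cite{DS},
ties among the $\mu_i$ generally prevent $\bmmu_M$ from having a density with
respect to a product measure. This happens even for $S = \{0, 1\}$, the case
studied by Liu \cite{Liu}.

The proof in \cite{DS} therefore begins by rebuilding the general method. It
establishes a conditional form of importance sampling (Theorem 3.1 there), and
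then a sequential imputation theorem, by a recursion among densities with respect
to $M$ different reference measures (Theorem 3.6). To apply this, it computes the
conditional law of $\mu_m$ given $Y_1, \ldots, Y_m$ and $\mu_1, \ldots, \mu_{m -
1}$ (Theorems 2.2 and 4.3), constructs the simulations jointly with $Y$
(Proposition 4.4), and matches $V$ with the abstract weight (Section 4.4).

We bypass this chain by fixing $y$ and comparing the simulation directly with the
prior. Under the prior, $\bmmu_M$ is generated by a P\'olya urn. The $m$th step
of the simulation multiplies the $m$th step of the urn by the likelihood of $y_m$
and divides by a normalizing factor, and $V$ is the product of those factors.
Hence
\begin{equation}\label{key}
  E[V f(\bmu_M^*)] = E[f(\bmmu_M) 1_{\{Y = y\}}],
\end{equation}
and the theorem follows from the law of large numbers. Ties need no attention,
because the urn already contains them. We never need to identify the steps of the
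simulation as conditional laws in the model, or the factors of $V$ as conditional
densities.

\subsection{Other related methods}

\subsubsection{Sequential Monte Carlo}

Cancelling normalizing factors against a weight is an old device, and no novelty
is claimed for it. For densities, it is the computation in \cite{KLW}, and it
underlies the optimal importance function of particle filtering \cite{DGA}. For
kernels on general spaces, it is the change of measure that relates updated and
predicted Feynman--Kac models in \cite[Chapter 2]{DelMoral}. The contribution
here is to observe that this cancellation, applied to the urn, can replace all
the intermediate results listed above. We carry it out in full and use no theorem
from these sources.

\subsubsection{Sampling partitions}

For Dirichlet process mixtures, one may also integrate out the latent values and
simulate only their pattern of ties. This is done by the weighted Chinese
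restaurant algorithm of Lo, Brunner, and Chan \cite{LBC} (see also \cite[Section
2.3]{James}) and by MacEachern, Clyde, and Liu \cite{MCL}. These methods likewise
tilt an urn by likelihoods and use a product of normalizing factors as the
weight. Their simulations and weights differ from those of \cite{DS}, where the
latent values are retained.

\subsection{Outline of paper}

Section \ref{S:back} states the three classical facts that we use. Section
\ref{S:NDP} states and proves Theorem \ref{T:main} and Corollary \ref{C:main},
which are Theorem 4.1 and Corollary 4.2 of \cite{DS}. The proof of the theorem is
contained in Sections \ref{S:row} and \ref{S:proof}.

The last two sections are supplementary. Section \ref{S:general} gives a short
proof of the general result \cite[Theorem 3.6]{DS}, with its square integrability
hypothesis removed. Section \ref{S:example} checks \eqref{key} by hand in a small
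case.

\section{Notation and background}\label{S:back}

\subsection{General notation}

Let $M_1$ be the space of Borel probability measures on $S$. With the Prohorov
metric it is complete and separable. For Borel $A \subseteq S^N$, the map $\la
\mapsto \la^N(A)$ is measurable on $M_1$, by the monotone class theorem. The
symbol $\cL$ stands for a law or a conditional law, and $\de_x$ or $\de(x)$ for a
point mass. A bold letter denotes an initial segment, as in $\bmnu_m = (\nu_1,
\ldots, \nu_m)$, and $\bmnu_0$ is empty.

For kernels $\ga_1, \ldots, \ga_M$, the product $\prod_{m = 1}^M \ga_m(\bmnu_{m -
1}, d\nu_m)$ is the measure defined by iterated integration, with $\nu_M$
innermost. A nonnegative factor that depends only on $\bmnu_m$ can thus be moved
between the $m$th kernel and the integrand. The law of a random vector is the
product of the conditional laws of its coordinates, each given the preceding
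ones.

\subsection{Dirichlet processes}

Let $\al$ be a finite, nonzero Borel measure on a complete and separable metric
space. A random probability measure $\la$ has law $\cD(\al)$ if its values on any
finite Borel partition $B_1, \ldots, B_d$ have the Dirichlet distribution with
parameters $\al(B_1), \ldots, \al(B_d)$. In particular, the mean of $\la$ is
$\al$ divided by its total mass. If $\eta_1, \ldots, \eta_n$ are i.i.d.\@ with
law $\la$ given $\la$, then Ferguson's formula \cite[Section 3, Theorem
1]{Ferguson} states that
\begin{equation}\label{Ferguson}
  \cL(\la \mid \eta_1, \ldots, \eta_n)
    = \cD(\al + \de_{\eta_1} + \cdots + \de_{\eta_n}).
\end{equation}
Applying this to $\varpi$ and taking means gives the P\'olya urn of Blackwell and
MacQueen \cite{BM}:
\begin{equation}\label{urn}
  \cL(\mu_m \mid \bmmu_{m - 1}) = \be_m(\bmmu_{m - 1}),
  \quad \text{where} \quad
  \be_m(\bmnu_{m - 1}) = \frac{\ka G + \sum_{i < m} \de_{\nu_i}}{\ka + m - 1}.
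\end{equation}
Since $\varpi$ has mean $G$, each $\mu_m$ has law $G$.

\subsection{Weak convergence}

All limits of measures in this paper are weak limits. We need two facts about
them.

\emph{Varadarajan's theorem} (\cite{Var}; see also \cite[Theorem
11.4.1]{Dudley}). Let $\zeta_1, \zeta_2, \ldots$ be i.i.d.\@ in a separable
metric space. Then, outside a single null set, $K^{-1} \sum_{k = 1}^K g(\zeta_k)
\to E g(\zeta_1)$ for every bounded continuous $g$.

\emph{The mapping theorem} (\cite[Theorem 2.7]{Bill}). Let $\Phi$ be a measurable
map between metric spaces, and let $\pi_K \to \pi$ be probability measures on its
domain. If $\Phi$ is continuous at $\pi$-almost every point, then $\pi_K \circ
\Phi^{-1} \to \pi \circ \Phi^{-1}$.

\section{Sequential imputation for the NDP}\label{S:NDP}

\subsection{The weighted simulations}\label{S:statement}

Let $Y_m = \varphi_m(X_m)$, where $\varphi_1, \ldots, \varphi_M$ are measurable
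maps from $S^N$ to a countable set $T$. Fix $y \in T^M$ with $P(Y = y) > 0$, and
put $A_m = \varphi_m^{-1}(\{y_m\})$. By (iii),
\begin{equation}\label{lik}
  P(Y = y \mid \mu) = \prod_{m = 1}^M \mu_m^N(A_m).
\end{equation}
Let $\vrho_N$ be the common law of the $X_m$. Since $\vrho_N(A_m) \ge P(Y = y) >
0$, we may define a probability measure on $M_1$ by
\[
  H_m = \frac 1{\vrho_N(A_m)} \int_{A_m}
    \cD\bigg(\ep \vrho + \sum_{n = 1}^N \de_{x_n}\bigg) \, \vrho_N(dx).
\]

The simulation of \cite{DS} draws $u_1^*, \ldots, u_M^* \in M_1$ in turn. At step
$m$, it sets $t_{mi} = (u_i^*)^N(A_m)$ for $i < m$ and $t_{mm} = \ka
\vrho_N(A_m)$, and draws $u_m^*$ according to
\begin{equation}\label{step}
  \cL(u_m^* \mid \bmu_{m - 1}^*)
    \propto t_{mm} H_m + \sum_{i < m} t_{mi} \de_{u_i^*}.
\end{equation}
The weight of the simulation is
\begin{equation}\label{weight}
  V = \prod_{m = 1}^M \frac{t_{m1} + \cdots + t_{mm}}{\ka + m - 1}.
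\end{equation}
Since $0 < t_{mm} \le \ka$ and $0 \le t_{mi} \le 1$ for $i < m$, we have $0 < V
\le 1$.

\begin{thm}[Donald and Swanson]\label{T:main}
  Let $(V_k, \bmu_M^{*, k})$, $k \ge 1$, be independent copies of $(V,
  \bmu_M^*)$. With probability one,
  \begin{equation}\label{main1}
    \lim_{K \to \infty}
      \frac{\sum_{k = 1}^K V_k \, \de(\bmu_M^{*, k})}{\sum_{k = 1}^K V_k}
      = \cL(\bmmu_M \mid Y = y).
  \end{equation}
  On the same event,
  \begin{equation}\label{main2}
    \lim_{K \to \infty}
      \frac{\sum_{k = 1}^K V_k \, \de(\Phi(\bmu_M^{*, k}))}{\sum_{k = 1}^K V_k}
      = \cL(\Phi(\bmmu_M) \mid Y = y)
  \end{equation}
  for every measurable map $\Phi$ from $M_1^M$ to a metric space that is
  continuous at $\cL(\bmmu_M \mid Y = y)$-almost every point.
\end{thm}

We prove this in Section \ref{S:proof}. First we deduce the corresponding
statement for an unobserved row.

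\begin{cor}[Donald and Swanson]\label{C:main}
  With probability one,
  \begin{equation}\label{newrow}
    \lim_{K \to \infty} \frac 1{\ka + M} \bigg(
      \ka G + \sum_{m = 1}^M
        \frac{\sum_{k = 1}^K V_k \, \de(u_m^{*, k})}{\sum_{k = 1}^K V_k}
    \bigg) = \cL(\mu_{M + 1} \mid Y = y).
  \end{equation}
  The images of these measures converge to $\cL(\Phi(\mu_{M + 1}) \mid Y = y)$
  under every measurable map $\Phi$ from $M_1$ to a metric space that is
  continuous at $\cL(\mu_{M + 1} \mid Y = y)$-almost every point.
\end{cor}

\begin{proof}
  Let $f: M_1 \to \bR$ be bounded and continuous. Then so is
  \[
    F(\bmnu_M) = \frac 1{\ka + M}
      \bigg(\ka \int f \, dG + \sum_{m = 1}^M f(\nu_m)\bigg).
  \]
  By \eqref{urn}, $F(\bmmu_M) = E[f(\mu_{M + 1}) \mid \bmmu_M]$. Since
  \eqref{lik} depends only on $\bmmu_M$, it follows that $E[F(\bmmu_M) \mid Y =
  y] = E[f(\mu_{M + 1}) \mid Y = y]$. Integrating $F$ against \eqref{main1} now
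  gives \eqref{newrow}, and the mapping theorem gives the rest.
\end{proof}

\subsection{Simulating a single row}\label{S:row}

Write the right-hand side of \eqref{step} as $Q_m(\bmu_{m - 1}^*)$, so that
\[
  Q_m(\bmnu_{m - 1})
    = \ka \vrho_N(A_m) H_m + \sum_{i < m} \nu_i^N(A_m) \, \de_{\nu_i}.
\]
Up to a constant, this is the urn multiplied by the likelihood of $y_m$.

\begin{lemma}\label{L:row}
  For every $m \le M$ and every $\bmnu_{m - 1} \in M_1^{m - 1}$,
  \[
    \frac{Q_m(\bmnu_{m - 1}, d\la)}{\ka + m - 1}
      = \la^N(A_m) \, \be_m(\bmnu_{m - 1}, d\la).
  \]
\end{lemma}

\begin{proof}
  For Borel $B \subseteq M_1$, we have
  \[
    \vrho_N(A_m) H_m(B) = P(X_m \in A_m, \, \mu_m \in B)
      = \int_B \la^N(A_m) \, G(d\la).
  \]
  The first equality comes from conditioning on $X_m$ and using \eqref{Ferguson},
  and the second from conditioning on $\mu_m$. Now multiply by $\ka$ and add the
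  identities $\nu_i^N(A_m) \de_{\nu_i}(B) = \int_B \la^N(A_m) \,
  \de_{\nu_i}(d\la)$ for $i < m$.
\end{proof}

\subsection{Proof of the main result}\label{S:proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
  Let $s_m(\bmnu_{m - 1}) > 0$ be the total mass of $Q_m(\bmnu_{m - 1})$, so that
  $s_m(\bmu_{m - 1}^*) = t_{m1} + \cdots + t_{mm}$. For bounded measurable $f:
  M_1^M \to \bR$, the definitions \eqref{step} and \eqref{weight} give
  \begin{align*}
    E[V f(\bmu_M^*)]
      &= \int f(\bmnu_M) \prod_{m = 1}^M
        \frac{s_m(\bmnu_{m - 1})}{\ka + m - 1} \,
        \frac{Q_m(\bmnu_{m - 1}, d\nu_m)}{s_m(\bmnu_{m - 1})}\\
    &= \int f(\bmnu_M) \prod_{m = 1}^M
        \nu_m^N(A_m) \, \be_m(\bmnu_{m - 1}, d\nu_m)
      && \text{by Lemma \ref{L:row}}\\
    &= E\bigg[f(\bmmu_M) \prod_{m = 1}^M \mu_m^N(A_m)\bigg]
      && \text{by \eqref{urn}}\\
    &= E[f(\bmmu_M) 1_{\{Y = y\}}]
      && \text{by \eqref{lik}.}
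  \end{align*}
  This is \eqref{key}. In particular, $EV = P(Y = y) > 0$.

  The pairs $(V_k, \bmu_M^{*, k})$ are i.i.d.\@ in the separable metric space
  $[0, 1] \times M_1^M$. If $f$ is bounded and continuous, then so is $(v,
  \bmnu_M) \mapsto v f(\bmnu_M)$. By Varadarajan's theorem, outside a single null
  set, every such $f$ satisfies
  \[
    \frac{K^{-1} \sum_{k = 1}^K V_k f(\bmu_M^{*, k})}{K^{-1} \sum_{k = 1}^K V_k}
      \to \frac{E[V f(\bmu_M^*)]}{EV} = E[f(\bmmu_M) \mid Y = y].
  \]
  This is \eqref{main1}, and the mapping theorem turns it into \eqref{main2}.
\end{proof}

\begin{rmk}
  For a fixed measurable $\Phi$ with values in a separable metric space,
  \eqref{main2} holds almost surely with no continuity assumption. To see this,
  apply the last paragraph of the proof to the pairs $(V_k, \Phi(\bmu_M^{*,
  k}))$.
\end{rmk}

\section{Sequential imputation in general}\label{S:general}

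Although we did not need \cite[Theorem 3.6]{DS}, it too has a short proof once
the latent variables are described by kernels and densities are used only for
the observations.

\subsection{Densities for the observations}

In this section, $T$ is any measurable space, and $Y$ and $Z$ are arbitrary
random elements of $T^M$ and $S^M$. Choose probability kernels $\ga_m$ such that
$\cL(Z_m \mid \bmY_m, \bmZ_{m - 1}) = \ga_m(\bmY_m, \bmZ_{m - 1})$. Sequential
imputation draws from
\[
  \fm^*(y, dz) = \prod_{m = 1}^M \ga_m(\bmy_m, \bmz_{m - 1}, dz_m).
\]

\begin{assum}\label{A:dens}
  There are a $\sigma$-finite measure $\fn$ on $T$ and measurable functions $g_m:
  T^m \times S^{m - 1} \to [0, \infty)$ such that, for each $m$, the function
  $g_m(\bmY_{m - 1}, \cdot\,, \bmZ_{m - 1})$ is a conditional $\fn$-density of
  $Y_m$ given $(\bmY_{m - 1}, \bmZ_{m - 1})$.
\end{assum}

The weight function is $w(y, z) = \prod_{m = 1}^M g_m(\bmy_m, \bmz_{m - 1})$.

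In \cite[Theorem 3.6]{DS}, it is assumed that each $(Y, \bmZ_m)$ has a density
with respect to $\fn^M \times \fn_m$ for some $\sigma$-finite $\fn_m$ on $S^m$,
and that the density of $Y$ is in $L^2(\fn^M)$. The first condition implies
Assumption \ref{A:dens}: take $g_m$ to be the density of $(\bmY_m, \bmZ_{m - 1})$
divided by its integral over $y_m$, and $0$ where this quotient is undefined. Our
$w$ is then the weight function of \cite{DS}. Integrating the next result over
$y$ therefore gives their theorem without the second condition.

\subsection{A proof by the chain rule}

\begin{thm}\label{T:general}
  Under Assumption \ref{A:dens}, the following holds for $\cL(Y)$-almost every
  $y$. If $Z^{*, 1}, Z^{*, 2}, \ldots$ are i.i.d.\@ with law $\fm^*(y)$ and $W_k
  = w(y, Z^{*, k})$, then
  \[
    \lim_{K \to \infty}
      \frac{\sum_{k = 1}^K W_k \, \de(Z^{*, k})}{\sum_{k = 1}^K W_k}
      = \cL(Z \mid Y = y) \quad \text{a.s.}
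  \]
\end{thm}

\begin{proof}
  Conditioning in the order $Y_1, Z_1, \ldots, Y_M, Z_M$ shows that the law of
  $(Y, Z)$ is
  \[
    \prod_{m = 1}^M g_m(\bmy_m, \bmz_{m - 1}) \, \fn(dy_m) \,
      \ga_m(\bmy_m, \bmz_{m - 1}, dz_m)
      = \fn^M(dy) \, w(y, z) \, \fm^*(y, dz).
  \]
  Here Tonelli's theorem moves the $\fn$-integrals to the outside, since $\ga_m$
  does not involve $y_{m + 1}, \ldots, y_M$. Thus $h(y) = \int w(y, z) \,
  \fm^*(y, dz)$ is a density of $Y$. For $\cL(Y)$-almost every $y$, we have $0 <
  h(y) < \infty$, and $\cL(Z \mid Y = y)$ has density $w(y, \cdot)/h(y)$ with
  respect to $\fm^*(y)$.

  Fix such a $y$. By the strong law, $K^{-1} \sum_{k = 1}^K W_k \to h(y)$ a.s.,
  so the denominators are eventually positive. Apply Varadarajan's theorem to the
  pairs $(W_k, Z^{*, k})$. Outside a single null set, every continuous $f: S^M
  \to [0, 1]$ then satisfies
  \[
    \liminf_{K \to \infty}
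      \frac{\sum_{k = 1}^K W_k f(Z^{*, k})}{\sum_{k = 1}^K W_k}
      \ge \sup_{c > 0} \frac{E[\min(W_1, c) f(Z^{*, 1})]}{h(y)}
      = E[f(Z) \mid Y = y].
  \]
  The same inequality for $1 - f$ gives the matching upper bound.
\end{proof}

\section{An example}\label{S:example}

Two coins are enough to show how \eqref{key} accounts for ties. Let $S = \{0,
1\}$, let $\vrho$ be uniform, and take $\ep = 2$ and $\ka = 1$. Each bias
$\mu_m(\{1\})$ is then uniform on $[0, 1]$. With probability $1/2$ the second
coin copies the first, and otherwise it is drawn independently. Toss each coin
once and suppose that $y = (1, 1)$. Then
\[
  P(\mu_1 = \mu_2, \, Y = y) = \tfrac12 \cdot \tfrac13 = \tfrac16,
  \qquad
  P(\mu_1 \ne \mu_2, \, Y = y) = \tfrac12 \cdot \tfrac14 = \tfrac18.
\]

In the simulation, $\theta = u_1^*(\{1\})$ has the $\mathrm{Beta}(2, 1)$
distribution, $t_{11} = t_{22} = 1/2$, and $t_{21} = \theta$. So $V = (\theta +
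1/2)/4$, and $u_2^*$ copies $u_1^*$ with conditional probability $\theta/(\theta
+ 1/2)$. The factor $\theta + 1/2$ cancels, leaving
\[
  E[V 1_{\{u_1^* = u_2^*\}}] = \tfrac14 E\theta = \tfrac16,
  \qquad
  E[V 1_{\{u_1^* \ne u_2^*\}}] = \tfrac14 \cdot \tfrac12 = \tfrac18.
\]
The weighted proportion of tied simulations therefore converges to $4/7$, the
posterior probability that the two coins have the same bias.

\end{document}
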